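# Testing at Infinity with an Unknown Propensity Score: The Exact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Corradi and Gutknecht (2019) test a conditional quantile function on individuals whose estimated propensity score is close to one. This paper finds the smallest violation of their hypothesis that any test can detect in the following model. The quantile function under test is given, and the latent rank is independent of the $d$ selection variables, whose density is bounded above and below on a cube. The propensity score $p$ is unknown, extends to a $[0,1]$-valued Hölder function of order $\beta\le 2$, and satisfies $\Pr(1-p\le t)\asymp t^{1+\eta}$. When the constants defining the model are large enough, the minimax rate is
$$\max\Big\{n^{-\frac1{3+\eta}},\; n^{-\frac{\beta}{\beta+d}}(\log n)^{-\frac{\beta+2d}{\beta+d}}\Big\}.$$
Ignorance of $p$ therefore leaves the rate unchanged if and only if $d\le(2+\eta)\beta$. The lower bound already holds in a threshold crossing model without covariates. One confidence band attains the rate without knowledge of $\beta$ or $\eta$, and its asymptotic coverage needs neither smoothness nor a tail condition. When $d>(2+\eta)\beta$, every average with non-negative weights computed from the selection data is suboptimal.

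## 1 Introduction

An individual who is selected with probability one carries no selection bias. This observation underlies identification at infinity (Chamberlain, 1986; Heckman, 1990; Andrews and Schafgans, 1998), and it is one route to identification in the quantile selection model of Arellano and Bonhomme (2017). Such individuals may be rare, which slows down inference (Khan and Tamer, 2010). If the selection equation is nonparametric, they must also be found.

The second test of Corradi and Gutknecht (2019, henceforth CG) faces both difficulties. The density of the propensity score at $1-t$ may vanish like $t^\eta$, with $0\le\eta<1$, and the score is replaced by an estimator assumed to have uniform error $o_p(n^{-1/4})$. The test detects violations of order $(nh_pH^\eta)^{-1/2}$, where the tuning parameters satisfy $H/h_p\to\infty$ and $nh_pH^{2-\eta}\to0$. This order exceeds both $H^{1-\eta}$ and $(nH^{1+\eta})^{-1/2}$, and hence exceeds $n^{-(1-\eta)/(3-\eta)}$.

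This paper determines how far that rate can be improved in the model of Section 2, which maintains an exclusion restriction and Hölder smoothness of order $\beta\le2$. There are two regimes.

If $d\le(2+\eta)\beta$, the best rate is $n^{-1/(3+\eta)}$, as it would be if the score were known. By comparison, uniform estimation at rate $o_p(n^{-1/4})$ over a Hölder ball corresponds to $d<2\beta$ (Stone, 1982).

If $d>(2+\eta)\beta$, finding the right individuals becomes the binding constraint. Averaging over individuals who appear to have a high score then yields at best $n^{-\beta/(\beta+d)}$. Allowing negative weights gains the factor $(\log n)^{(\beta+2d)/(\beta+d)}$, and no procedure gains more.

Among earlier results, Goh (2018) proves minimax optimality for an estimator of the intercept, and Pan (2023) develops related kernel estimators. Both work with a linear selection index that can be estimated at rate $\sqrt n$, so the second difficulty does not arise. Armstrong (2014) treats selection through conditional moment inequalities. When $1-p$ grows like a power of the distance to a point, his rate is $(\log n/n)^{1/(3+\eta)}$ in the present notation. Here the set on which $p$ is close to one may consist of polynomially many small pieces. I know of no earlier lower bound for identification at infinity that reflects the cost of locating them.

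The proofs build on polynomial approximation and moment matching for non-smooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2019). The exponent $\beta/(\beta+d)$ is familiar from the estimation of small densities (Patschkowski and Rohde, 2016). The closest work in technique is Han, Jiao, Weissman and Wu (2020). For entropy over Hölder balls, their lower bound contains the second term of the rate above, while their upper bound contains the larger term $(n\log n)^{-\beta/(\beta+d)}$. I borrow their scheme of screening followed by unbiased estimation of a polynomial. Matching the logarithms here takes two further devices: an expansion that spreads the polynomial over many bandwidths, and a prior under which outcomes depend on the instruments only through the score.

Section 2 describes the model. Sections 3 and 4 construct two tests, Section 5 gives the lower bounds, and Section 6 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

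## 2 Set-Up

The outcome $y_i^*$ is observed when $s_i=1$. The selection variables $z_i\in[0,1]^d$ are always observed and include the covariates $x_i$, if there are any. Let $q_\tau(x)$ be a given family of functions, strictly increasing in $\tau$, and write $y_i^*=q_{u_i}(x_i)$. The data are thus $(z_i,s_i,s_iu_i)$, $i\le n$. Put
$$p(z)=\Pr(s_i=1\mid z_i=z),\qquad m(z)=1-p(z).$$
Fix $0<\beta\le2$, $\eta>-1$ and $L\ge1$. The assumptions are as follows.

**B.1** The triples $(z_i,s_i,u_i)$ are i.i.d. The rank $u_i$ is independent of $z_i$ and has a continuous distribution function $G$.

**B.2** The vector $z_i$ has a density between $1/L$ and $L$ on $[0,1]^d$.

**B.3** The function $m$ extends to a map $\mathbb R^d\to[0,1]$ that satisfies $|m(z)-m(z')|\le L\|z-z'\|^\beta$ if $\beta\le1$, and $\|\nabla m(z)-\nabla m(z')\|\le L\|z-z'\|^{\beta-1}$ if $\beta>1$.

**B.4** For $0<t\le1$, $\;L^{-1}t^{1+\eta}\le\Pr(m(z_i)\le t)\le Lt^{1+\eta}$.

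Assumption B.1 is the exclusion restriction, maintained under both hypotheses. It leaves the dependence between $s_i$ and $u_i$ unrestricted. For $\beta>1$, B.3 forces the gradient to vanish where $p=1$. A score that reaches one at the edge of the cube with non-zero slope is covered by taking $\beta=1$. Assumption B.4 is an integrated version of the tail condition in CG's Assumption A.6.

Let $\mathcal P$ be the set of laws satisfying B.1–B.4. By Lemma 1 it is empty unless $1+\eta\le d/\beta$, which is assumed throughout.

Under B.1, $G(\tau)$ is the limit of $\Pr(y_i^*\le q_\tau(x_i)\mid z_i,s_i=1)$ as $p(z_i)\to1$. For a non-empty compact set $\mathcal T\subset(0,1)$, CG's hypothesis and its separated alternative therefore read
$$H_0:\ G(\tau)=\tau\text{ for all }\tau\in\mathcal T,\qquad H_A(\delta):\ \sup_{\tau\in\mathcal T}|G(\tau)-\tau|\ge\delta .$$
Both tests below rest on the bound of Manski (1990):
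$$b_\tau(z):=G(\tau)-\Pr(s_i=1,u_i\le\tau\mid z_i=z)=\Pr(s_i=0,u_i\le\tau\mid z_i=z)\in[0,m(z)].\tag{1}$$
The bias of an average is thus bounded by a non-selection rate, which can be estimated.

Each test is derived from a band $\widehat G\pm\widehat\omega$ and rejects when $\sup_{\mathcal T}|\widehat G(\tau)-\tau|>\widehat\omega$. Write $\|\cdot\|_\infty$ for the supremum over $\tau$, fix $\alpha\in(0,1)$, and set
$$\bar r_n=\max\big\{n^{-\frac1{3+\eta}},\,n^{-\frac\beta{\beta+d}}\big\},\qquad r_n=\max\big\{n^{-\frac1{3+\eta}},\,n^{-\frac\beta{\beta+d}}(\log n)^{-\frac{\beta+2d}{\beta+d}}\big\}.$$

## 3 First Test: Trimming

Divide the sample into three folds of size $\lfloor n/3\rfloor$. For integers $0\le j,k\le\log_2n$, keep a dyadic cube of side $2^{-j}$ if it contains at least $2^k$ observations of fold 1 and the first $2^k$ of them are all selected. Let $A_{jk}$ be the union of the cubes kept.

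Let $N_f(A)$ count the observations of fold $f$ in a set $A$, and let $N_f^0(A)$ count the non-selected ones among them. Define
$$\omega_f(A)=\frac{N_f^0(A)}{N_f(A)}+\sqrt{\frac{\log(2/\alpha)}{2N_f(A)}},$$
with $\omega_f(A)=\infty$ if $N_f(A)=0$. Choose $\widehat A$ to minimize $\omega_2$ over the sets $A_{jk}$, and put $\widehat\omega_1=\omega_3(\widehat A)$. Let $\widehat G_1$ be the empirical distribution function of the selected $u_i$ of fold 3 with $z_i\in\widehat A$. If there are none, then $\widehat\omega_1\ge1$ and any distribution function will do.

**Theorem 1:**

(i) Under B.1 alone, $\Pr(\|\widehat G_1-G\|_\infty\le\widehat\omega_1)\ge1-\alpha$ for every $n\geq 3$.

(ii) Uniformly over $\mathcal P$, $\;\widehat\omega_1+\|\widehat G_1-G\|_\infty=O_p(\bar r_n)$.

The test has level $\alpha$ in finite samples and uses neither $\beta$ nor $\eta$. If $p$ were known, the choice $\widehat A=\{m\le n^{-1/(3+\eta)}\}$ would give width $O_p(n^{-1/(3+\eta)})$. Theorem 1 matches this whenever $d\le(2+\eta)\beta$.

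## 4 Second Test: Signed Weights

Observing that $\nu$ neighbors are all selected does not show that $m$ is much smaller than $1/\nu$. However, polynomials in local averages of $m$ have unbiased estimators. One can therefore build random weights of either sign whose expectation is non-negative and concentrated on much smaller values of $m$. Inequality (1) then applies to the expected weights.

Let $\ell=\lceil\log n\rceil$. A *tuning vector* $(h,\nu,k,r,J)$ consists of powers of two $1/h,\nu\in[1,n]$ and positive integers $k,r,J$ such that
$$2kr\le\ell,\qquad \nu_j:=\nu2^{-(d+1)j}\ge\ell\quad(0\le j\le J).$$
There are $O(\ell^5)$ such vectors. For each of them, set $K=kr$ and $M=9\ell/\nu$, and proceed as follows.

**The polynomial.** Let $F_k$ be the Fejér polynomial of degree $k-1$, defined by
$$F_k(\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2,$$
and let $V=F_k^r$. Define $R(t_0,\dots,t_J)$ as the sum of the coefficients of $\zeta^0,\dots,\zeta^J$ in
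$$V\Big(t_0+\sum_{j=1}^J\zeta^j(t_j-t_{j-1})\Big).\tag{2}$$
Write $Q=R^2=\sum_aQ_a\prod_jt_j^{a_j}$.

The variable $t_j$ will be the average of $m/M$ at bandwidth $h2^{-j}$. Truncating (2) lets the fine, noisy averages enter only with low powers, while making the smoothing error exponentially small.

**Screening.** Reserve the last $n'=\lfloor n/2\rfloor$ observations. From the others, form disjoint blocks $j=0,\dots,J$ of sizes $\lfloor n2^{-j-2}\rfloor$. A dyadic cube $I$ of side $h2^{-j}$ is said to have level $j$. It is *retained* if:

- it contains at least $2\nu_j$ observations of block $j$;
- at most $\ell$ of the first $\nu_j$ of these are non-selected;
- when $j=0$, it contains at most $\ell\nu$ observations of block 0.

For a retained cube, let $X_I$ be the number of non-selected observations among the next $\nu_j$. Let $I_j(z)$ be the level $j$ cube containing $z$. Let $A$ be the set of $z$ for which $I_0(z),\dots,I_J(z)$ are all retained.

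**Weights.** With $(X)_a=X(X-1)\cdots(X-a+1)$, set
$$\widehat w(z)=\sum_aQ_a\prod_{j=0}^J\frac{(X_{I_j(z)})_{a_j}}{(\nu_j)_{a_j}M^{a_j}}\tag{3}$$
if $z\in A$ and all $X_{I_j(z)}\le36\ell$. Otherwise set $\widehat w(z)=0$. Since $(X)_a/(\nu_j)_a\le(X/\nu_j)^a$,
$$|\widehat w|\le\Gamma:=\sum_a|Q_a|\prod_j\big(4\cdot2^{(d+1)j}\big)^{a_j}.$$

**The band.** Let $\mathbb P_n$ denote the average over the reserved observations, and let $N(A)$ count those in $A$. Define
$$\widehat G(\tau)=\frac{\mathbb P_n[\widehat w\,s\,1\{u\le\tau\}]}{\mathbb P_n\widehat w},\qquad
\widehat\omega=\frac{|\mathbb P_n[\widehat w(1-s)]|+\Delta}{\mathbb P_n\widehat w},\qquad
\Delta=\frac{\Gamma\ell^3\sqrt{N(A)+1}}{n}.$$
Discard the tuning vector if $\mathbb P_n\widehat w\le0$.

Finally, let $\widehat G_2\pm\widehat\omega_2$ be the narrowest among these bands and the band of Section 3.

**Theorem 2:**

(i) Uniformly over all laws satisfying B.1, $\Pr(\|\widehat G_2-G\|_\infty\le\widehat\omega_2)\ge1-\alpha-o(1)$.

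(ii) Uniformly over $\mathcal P$, $\;\widehat\omega_2+\|\widehat G_2-G\|_\infty=O_p(r_n)$.

By (i), the test has asymptotic level $\alpha$ even if the score is discontinuous or stays away from one. By (ii), its worst-case asymptotic power against laws in $\mathcal P$ satisfying $H_A(Cr_n)$ tends to one as $C\to\infty$. The procedure does not depend on $(\beta,\eta,L)$.

## 5 Lower Bounds

Let $\mathcal P^\circ\subset\mathcal P$ consist of the laws with the following properties:

- There are no covariates, $y_i^*=u_i$, and $z_i$ is uniform.
- Selection follows $s_i=1\{v_i\le p(z_i)\}$, where $(u_i,v_i)$ is independent of $z_i$ and has a density between $1/2$ and $3/2$ on $[0,1]^2$.
- The function $q_\tau=\tau$ is the quantile function of the selected outcomes.

The second property gives CG's Assumption A.Q. The third makes $H_0$ their hypothesis exactly as they define it, so tests that estimate $q_\tau$ from the selected sample are covered.

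**Theorem 3:** Let $L\ge L_0(\beta,\eta,d)$. For every $\kappa>0$ there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\Psi_n}\Big\{\sup_{P\in\mathcal P^\circ\cap H_0}E_P\Psi_n+\sup_{P\in\mathcal P^\circ\cap H_A(cr_n)}E_P(1-\Psi_n)\Big\}\ge1-\kappa,$$
where the infimum is over all tests. With $n^{-1/(3+\eta)}$ in place of $r_n$, the same holds for a single known propensity score.

Theorems 2 and 3 show that $r_n$ is the minimax rate for testing. It is also the minimax rate for estimating $G$, since a faster estimator would yield a faster test. The alternatives used in the proof have no omitted predictor, so $H_0$ fails there through selection alone.

The difficulty in the proof is that a continuous score passes through every intermediate value on its way to one. The selection bias, being a function of the score, cannot be chosen freely along the way. The construction lets the bias oscillate in $\sqrt{m}$ and shifts $\sqrt m$ locally by a random number of half-periods. The two hypotheses differ in the sign of the oscillation, and the distribution of the shift hides its parity.

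The last result explains the need for signed weights. Call $\widetilde G(\tau)=\sum_iw_i1\{u_i\le\tau\}$ a *trimming estimator* if the weights are functions of $(z_j,s_j)_{j\le n}$, are non-negative, vanish when $s_i=0$, and sum to one whenever someone is selected. For given $q_\tau$, the kernel average behind CG's statistic has this form whenever the score and the bandwidths are computed from the selection data.

**Theorem 4:** Let $L\ge L_0(\beta,\eta,d)$ and $\tau\in(0,1)$. There is $c>0$ such that every sequence of trimming estimators satisfies
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\Pr\big(|\widetilde G(\tau)-G(\tau)|\ge c\,\bar r_n\big)\ge c .$$

Thus $\widehat G_1$ is rate optimal among trimming estimators. That class attains the minimax rate if and only if $d\le(2+\eta)\beta$.

## 6 Conclusion

Under B.1–B.4, inference at infinity is limited by the scarcity of high propensity scores when $d\le(2+\eta)\beta$, and by the difficulty of locating them otherwise. Both limits are attained without knowing which one applies.

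The first test is simple and valid in finite samples. The second is designed to settle the rate, and its constants are too conservative for practical use. The upper bounds take $q_\tau$ as given, so the additional cost of estimating it with continuous covariates is not addressed. Nor are the possible gains from smoothness beyond $\beta=2$.

## Appendix A

Throughout, $\gamma=1+\eta$ and $D=d/\beta$. The two regimes are then $D\le1+\gamma$ and $D>1+\gamma$. Constants $c,C$ may change from line to line and depend neither on $n$ nor on the law. Write $Pf=Ef(z_i)$, $P(A)=\Pr(z_i\in A)$ and $m_I=E[m(z_i)\mid z_i\in I]$.

For a sum $X$ of independent $[0,1]$-valued variables, the Bernstein and Chernoff inequalities give
$$\Pr(X>2EX+2t)\le e^{-t},\qquad\Pr(X<\tfrac12EX-t)\le e^{-t},\qquad \Pr(X\ge t)\le(eEX/t)^t.\tag{4}$$

### Auxiliary Lemmas

Part (i) of the first lemma is a version of the inequality of Glaeser (1963).

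**Lemma 1:** Let B.2–B.4 hold. Then:

(i) $|\sqrt{m(z)}-\sqrt{m(z')}|\le\sqrt{2L}\,\|z-z'\|^{\beta/2}$, and consequently $\gamma\le D$.

(ii) For $b>1+\gamma$ and $0<\epsilon\le1$, $\;P[m\min(1,\epsilon/m)^b]\le C\epsilon^{1+\gamma}$.

**Proof:** (i) For $\beta\le1$, use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. For $\beta>1$, put $\delta=L\|z'-z\|^\beta$ and $g=\nabla m(z)\cdot(z'-z)$. For $\lambda\ge1$,
$$0\le m(z\pm\lambda(z'-z))\le m(z)\pm\lambda g+\lambda^2\delta .$$
Taking $\lambda=1+\sqrt{m(z)/\delta}$ gives $|g|\le2\sqrt{m(z)\delta}+\delta$. Hence $m(z')\le m(z)+|g|+\delta\le(\sqrt{m(z)}+\sqrt{2\delta})^2$, and the inequality follows by symmetry.

By B.4 and continuity, $m$ has a zero in the cube. Therefore $P(m\le t)\ge ct^D$, which forces $\gamma\le D$.

(ii) Sum the upper bound of B.4 over $\{m\le\epsilon\}$ and the shells $\{2^j\epsilon<m\le2^{j+1}\epsilon\}$. ∎

**Lemma 2:**

(i) On $[0,1]$, $0\le V(t)\le\min\{1,(k^2t)^{-r}\}$. On $[0,k^{-2}]$, $V\ge(2/\pi)^{2r}$.

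(ii) Every monomial of $R$ has $\sum a_j\le K$ and $\sum ja_j\le J$. The absolute values of the coefficients of $R$ sum to at most $18^K2^J$.

(iii) There is an integer $C_\beta$ with the following property. If $J\ge C_\beta K$, and $t_0,t_1,\ldots\in[0,1]$ satisfy $|t_j-t_{j-1}|\le2^{-j\beta/2}$ with limit $t_\infty$, then
$$|R(t_0,\dots,t_J)-V(t_\infty)|\le e^{-K}.$$

**Proof:** (i) Use $|\sin k\vartheta|\le\min(1,k|\sin\vartheta|)$, and $2\vartheta/\pi\le\sin\vartheta\le\vartheta$ on $[0,\pi/2]$.

(ii) The degree of $V$ is at most $K$, and $t_j$ appears in (2) multiplied by $\zeta^j$ or $\zeta^{j+1}$. This gives the two degree bounds.

Next, $F_k(t)=\{1-\mathsf T_k(1-2t)\}/(2k^2t)$, where $\mathsf T_k$ is the Chebyshev polynomial. The roots of $\mathsf T_k(1-2t)$ are positive, so its coefficients alternate in sign and have absolute sum $\mathsf T_k(3)\le6^k$. The absolute sum for $V$ is thus at most $6^K$.

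Majorize the argument in (2) by $1+2\sum_{j\ge1}\zeta^j$, which equals 3 at $\zeta=1/2$. The terms of order at most $J$ in $\zeta$ then have absolute coefficient sum at most $2^J6^K3^K$.

(iii) Let $\varrho=2^{\beta/4}$. The function
$$f(\zeta)=V\Big(t_0+\sum_{j\ge1}\zeta^j(t_j-t_{j-1})\Big)$$
is analytic for $|\zeta|<\varrho^2$. On $|\zeta|=\varrho$ it is bounded by $\{6\varrho/(\varrho-1)\}^K$. Its Taylor coefficients up to order $J$ sum to $R$, and $f(1)=V(t_\infty)$. Cauchy's estimate bounds the difference by $\{6\varrho/(\varrho-1)\}^K\varrho^{-J}/(\varrho-1)$. ∎

### Proofs of Theorems 1 and 2

**Proof of Theorem 1:**

**(i)** Condition on folds 1 and 2 and on the $z_i$ of fold 3. The $N=N_3(\widehat A)$ ranks in $\widehat A$, observed or not, are i.i.d. with distribution $G$. By Massart (1990), their empirical distribution function $G_N$ satisfies $\Pr(\|G_N-G\|_\infty>t)\le2e^{-2Nt^2}$.

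Moreover, $G_N$ is a mixture that gives weight $1-N_3^0(\widehat A)/N$ to $\widehat G_1$. Hence $\|G_N-\widehat G_1\|_\infty\le N^0_3(\widehat A)/N$, which proves (i). The same argument at other levels gives $\|\widehat G_1-G\|_\infty=O_p(\widehat\omega_1)$ uniformly.

**(ii)** Put $\epsilon=\bar r_n$, so that $n\epsilon^{2+\gamma}\ge1$ and $n\epsilon^{1+D}\ge1$. Fix a small $\kappa>0$. Consider the candidate $A$ with side $h\in(\epsilon^{1/\beta}/2,\epsilon^{1/\beta}]$ and $\nu=2^k\in(\kappa/(2\epsilon),\kappa/\epsilon]$.

Since $nh^d\ge c/\epsilon$, (4) shows that all cubes contain at least $\nu$ observations of fold 1 with probability tending to one. Given the cube memberships, $I$ is then kept with probability $(1-m_I)^\nu$.

By Lemma 1(i), a cube that meets $\{m\le\epsilon\}$ has $m_I\le C\epsilon$, so it is dropped with probability at most $C\kappa$. Markov's inequality gives $P(A)\ge P(m\le\epsilon)/2$ outside an event of probability $C\kappa+o(1)$.

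Lemma 1(i) also gives $m\le2m_I+C\epsilon$ on each cube $I$. By Lemma 1(ii),
$$E\,P[m1_A]\le C\,P[me^{-\nu m/2}]\le C_\kappa\epsilon^{1+\gamma}.$$
Outside an event of probability $C\kappa+o(1)$, it follows that $N_2(A)\ge cn\epsilon^\gamma\ge c\epsilon^{-2}$ and $N_2^0(A)\le C_\kappa n\epsilon^{1+\gamma}$. Then $\omega_2(\widehat A)\le\omega_2(A)\le C_\kappa\epsilon$, which in turn implies $N_2(\widehat A)\ge c_\kappa\epsilon^{-2}$.

By (4), with probability tending to one, all $O(\ell^2)$ candidates satisfy
$$N_3\ge N_2/4-2\ell,\qquad N_3^0\le4N_2^0+6\ell .$$
Hence $\widehat\omega_1\le C\omega_2(\widehat A)+C_\kappa\ell\epsilon^2\le C_\kappa\epsilon$. Since $\kappa$ is arbitrary, (ii) follows. ∎

**Proof of Theorem 2:**

**(i)** Fix a tuning vector. It suffices to show that its band fails with probability $O(1/n)$, with absolute constants.

*Step 1: screening.* Let $\mathcal F$ be generated by the level $j$ cube membership of each observation in block $j$, for all $j$, and by the indicators $s_i$ used in screening. Given $\mathcal F$, the $X_I$ are independent $\mathrm{Bin}(\nu_j,m_I)$ variables.

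Let $\mathcal E\in\mathcal F$ be the event that every retained cube of level $j$ has $\nu_jm_I\le6\ell$, and every retained cube of level 0 has $\lfloor n/4\rfloor P(I)\le6\ell\nu$. At most $n$ cubes contain enough observations to be screened, and at most $n$ cubes of level 0 violate the second bound. Applying (4) with $t=2\ell$ gives $\Pr(\mathcal E^c)\le2/n$.

*Step 2: expected weights.* Put $t_j(z)=m_{I_j(z)}/M$ and
$$w(z)=1_A(z)\,Q(t_0(z),\dots,t_J(z))\ge0 .$$
For $z\in A$, the right side of (3) has conditional mean $w(z)$.

A binomial variable satisfies $EX^q\le(EX+q)^q$. This follows by iterating $E(X+i)^q\le(EX+i)E(X+i+1)^{q-1}$. Since $a_j\le2K\le\ell$, the right side of (3) has conditional $L^2$ norm at most $\Gamma$ on $\mathcal E$. By (4), $\Pr(X_I>36\ell\mid\mathcal F)\le n^{-12}$ there. The Cauchy–Schwarz inequality now gives, on $\mathcal E$,
$$w\le\Gamma,\qquad|E[\widehat w(z)\mid\mathcal F]-w(z)|\le\Gamma/n.\tag{5}$$

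*Step 3: deviations.* Let $\xi_\tau=G(\tau)-s1\{u\le\tau\}$, so that $E[\xi_\tau\mid z]=b_\tau(z)$. At $\tau=\infty$ this gives $\xi_\infty=1-s$ and $b_\infty=m$. Take a grid $-\infty=\tau_0<\dots<\tau_n=\infty$ with $G(\tau_i)=i/n$. Each of the next two bounds holds over the whole grid with probability $1-O(1/n)$.

First, Bernstein's inequality, conditional on the blocks, gives
$$|\mathbb P_n[\widehat w\xi_\tau]-P[\widehat wb_\tau]|\le C\Gamma\big(\sqrt{\ell P(A)/n}+\ell/n\big).$$

Second, given $\mathcal F$, $P[\widehat wb_\tau]$ is a sum of independent terms, one for each retained cube $I$ of level 0. On $\mathcal E$, (1) bounds the absolute value of that term by
$$\Gamma P[m1_{I\cap A}]\le\Gamma\min\{P(I\cap A),\,C\ell^2/n\}.$$
The squares of these bounds sum to at most $C\Gamma^2\ell^2P(A)/n$. Hoeffding's inequality and (5) give
$$|P[\widehat wb_\tau]-P[wb_\tau]|\le C\Gamma\big(\sqrt{\ell^3P(A)/n}+1/n\big).$$

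By (4), with probability $1-O(1/n)$, every grid interval contains at most $C\ell$ of the reserved ranks and $nP(A)\le C(N(A)+\ell)$. Since $b_\tau$ varies by at most $1/n$ over a grid interval, passing from the grid to all $\tau$ costs $C\Gamma\ell/n$. Thus, for large $n$,
$$\sup_{\tau\le\infty}|\mathbb P_n[\widehat w\xi_\tau]-P[wb_\tau]|\le C\Gamma\ell^2\sqrt{N(A)+1}/n\le\Delta/2.\tag{6}$$

*Step 4: coverage.* Because $w\ge0$, (1) gives $0\le P[wb_\tau]\le P[wm]$. Applying (6) at $\tau$ and at $\infty$ yields
$$|\mathbb P_n[\widehat w\xi_\tau]|\le P[wm]+\Delta/2\le|\mathbb P_n[\widehat w(1-s)]|+\Delta .$$
Dividing by $\mathbb P_n\widehat w$ gives $\|\widehat G-G\|_\infty\le\widehat\omega$. A union bound over the tuning vectors and Theorem 1(i) prove (i). They also show that $\|\widehat G_2-G\|_\infty=O_p(\widehat\omega_2)$.

**(ii)** If $D\le1+\gamma$, then $r_n=\bar r_n$ and Theorem 1 applies. Suppose $D>1+\gamma$. It suffices to exhibit one tuning vector with $\widehat\omega=O_p(r_n)$.

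*Step 1: tuning.* Let $h$ be the largest dyadic side length not exceeding $\kappa(\ell/n)^{1/(\beta+d)}$. Let $\nu$ be the largest power of two not exceeding $nh^d/(64L)$. Then $h^\beta/M\le C\kappa^{\beta+d}$. By Lemma 1(i), $\kappa$ can be fixed so that
$$\sqrt{m/M}\ \text{ oscillates by at most }\ 2^{-j\beta/2}/10\ \text{ on each cube of level } j\ge0.\tag{7}$$
Now $M\asymp(\ell/n)^{1/(1+D)}$ and $h^d\asymp M^D$.

Fix $r$ with $2r>1+\gamma$, and take $k=\lfloor c_1\ell\rfloor$ and $J=C_\beta K$. Since $\nu$ exceeds a positive power of $n$, this is a tuning vector for small $c_1$ and large $n$. By Lemma 2(ii), $\Gamma\le e^{CK}\le n^{C'c_1}$, where $C'$ does not depend on $c_1$. Put $\epsilon=M/k^2\asymp r_n$.

*Step 2: the retained set.* There are at most $n$ cubes of levels $0,\dots,J$. A cube of level $j$ has expected count at least $8\nu_j$ in block $j$, and a cube of level 0 has expected count at most $C\nu$. By (4), all count requirements hold with probability tending to one.

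If a cube meets $\{m\le\epsilon\}$, then (7) gives $\nu_jm_I\le\ell/8$ for large $n$. Its screening therefore fails with probability at most $(e/8)^\ell=o(1/n)$.

On $\mathcal E$, a retained cube of level 0 has $m_I\le2M/3$, so $m\le M$ throughout it by (7). With probability tending to one, $\mathcal E$ holds and
$$\{m\le\epsilon\}\subset A\subset\{m\le M\}.$$

*Step 3: width.* On this event, (7) allows Lemma 2(iii) to be applied to the sequence $(t_j(z))_{j\ge0}$ for each $z\in A$. Its limit is $m(z)/M$. Lemmas 2(i) and 1(ii) then give
$$Pw\ge c\epsilon^\gamma,\qquad P[wm]\le2P[m\min(1,\epsilon/m)^{2r}]+2Le^{-2K}M^{1+\gamma}\le C\epsilon^{1+\gamma}.$$
Since $P(A)\le LM^\gamma$ and $1/n\le CM^{1+D}$,
$$\Delta=O_p\big(\Gamma\ell^3M^{(1+\gamma+D)/2}\big)=o_p(\epsilon^{1+\gamma})$$
for small enough $c_1$. Here the inequality $D>1+\gamma$ is used.

Given $\mathcal F$, $\mathbb P_n\widehat w$ has mean $Pw+O(\Gamma/n)$. By independence across cubes of level 0, its variance is at most
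$$\Gamma^2P(A)(1/n'+Lh^d)\le C\Gamma^2M^{\gamma+D}=o(\epsilon^{2\gamma}).$$
Hence $\mathbb P_n\widehat w\ge c\epsilon^\gamma$ with probability tending to one. By (6) at $\tau=\infty$, the numerator of $\widehat\omega$ is $O_p(\epsilon^{1+\gamma})$. Thus $\widehat\omega=O_p(\epsilon)$. ∎

## Appendix B

### The Least Favorable Models

Translate the cube to $[-\frac12,\frac12]^d$ and let $z_i$ be uniform. Put $\sigma(u)=1-2u$. Given $m$ and a Lipschitz function $\theta$ on $[0,1]$ with $|\theta|+|\theta'|\le1/2$, let $(u_i,v_i)$ be independent of $z_i$ with density
$$1+\sigma(u)\,\frac{d}{dv}\{v\,\theta(1-v)\}$$
on $[0,1]^2$, and let $s_i=1\{v_i\le1-m(z_i)\}$.

Then $v_i$ is uniform. Given $z_i=z$ and $s_i=1$, the rank has density $1+\theta(m(z))\sigma(u)$. Moreover,
$$G(\tau)=\tau+\theta(0)\,\tau(1-\tau).\tag{8}$$

The selected outcomes are uniform if $P[(1-m)\theta(m)]=0$. To *normalize* $\theta$ means to replace it by
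$$\theta(t)-\lambda\,(t-\tfrac14)_+,\qquad\lambda=\frac{P[(1-m)\theta(m)]}{P[(1-m)(m-\frac14)_+]}.\tag{9}$$
This enforces the condition and leaves (8) unchanged.

Suppose two laws share $m$ and have conditional outcome densities $1+f_1(z)\sigma$ and $1+f_2(z)\sigma$, with $|f_1|,|f_2|\le1/2$. Bounding the Kullback–Leibler divergence by the chi-squared divergence and using Pinsker's inequality, their $n$-sample laws satisfy
$$\mathrm{TV}\le C\sqrt{nP(f_1-f_2)^2}.\tag{10}$$

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one for $\|z\|\le1$ and to zero for $\|z\|\ge2$. For a small fixed $\rho_0$, set
$$m_0(z)=\|z\|^{d/\gamma}\chi(z/\rho_0)+\tfrac12\{1-\chi(z/\rho_0)\}.$$
Since $d/\gamma\ge\beta$, this function satisfies B.3 and B.4 for large $L$.

When $D>1+\gamma$, let $M$ be either $(\ell/n)^{1/(1+D)}$ or $n^{-1/(1+D)}$, and put
$$h=M^{1/\beta},\qquad\rho_1=h\ell^{2/d},\qquad\rho_2=M^{\gamma/d}.$$
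Then $h\ll\rho_1\ll\rho_2\to0$. Pack $N\asymp(\rho_2/h)^d=M^{\gamma-D}$ disjoint balls of radius $2h$ into $\{2\rho_1\le\|z\|\le\rho_2\}$. Call them *wells*, and denote their centers by $o_1,\dots,o_N$. Call $\{\|z\|\le2\rho_1\}$ the *central ball*.

Given *profiles* $g_j:\{\|\xi\|\le2\}\to[0,1]$, define
$$m(z)=m_0(z)+\{M-m_0(z)\}\{\chi(z/\rho_2)-\chi(z/\rho_1)\}-M\sum_{j=1}^N\big[\chi\,(1-g_j)\big]\Big(\frac{z-o_j}h\Big).\tag{11}$$
In well $j$, write $\xi=(z-o_j)/h$. There $Mg_j(\xi)\le m\le M$, and $m=Mg_j(\xi)$ on the *inner ball* $\|\xi\|\le1$. Outside the wells and the central ball, $m\ge M$. For large $n$, the denominator in (9) is a fixed positive constant.

### Auxiliary Lemmas

**Lemma 3:** Suppose that the profiles have uniformly bounded $C^2$ norms and that, for $0<t\le1$,
$$\#\{j:\min g_j\le t\}\le CNt^\gamma,\tag{12}$$
$$\#\{j:g_j\le t\text{ on }\|\xi\|\le\tfrac12\}\ge cNt^\gamma\quad\text{whenever }Nt^\gamma\ge\ell^2.\tag{13}$$
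Then, for large $n$, (11) satisfies B.3 and B.4 with a constant that does not depend on $n$.

**Proof:** For $\rho\in\{\rho_1,\rho_2\}$, the functions $m_0\chi(\cdot/\rho)$ and $M\chi(\cdot/\rho)$ have Hölder seminorms $O(\rho^{d/\gamma-\beta})$ and $O(M\rho^{-\beta})$ by scaling. The well terms have disjoint supports and seminorms $O(Mh^{-\beta})$. All of these are bounded, which gives B.3.

Outside the wells, $m\ge2^{-d/\gamma}m_0$. Each well has volume of order $h^d$, and $Nh^d\asymp M^\gamma$. With (12), this gives the upper bound in B.4.

For the lower bound, consider three ranges. If $t\ge M$, use $m\le\max(m_0,M)$. If $t<M$ and $N(t/M)^\gamma\ge\ell^2$, use (13). Otherwise $t^\gamma\le C\rho_1^d$, and it suffices that $m=m_0$ on $\|z\|\le\rho_1$. ∎

**Lemma 4:** Fix an integer $r\ge1$. For every integer $T\ge8r$ there is a probability distribution $\pi$ on $\{-T,\dots,T\}$ such that $\pi(0)\ge c_r$, $\pi(k)\le C_r|k|^{-2r}$, and
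$$\sum_k(-1)^k\pi(k)f(k)=0\quad\text{for every polynomial $f$ of degree at most }T.$$

**Proof:** Let $j$ be the largest odd integer not exceeding $T/(2r)$, so that $j\ge T/(4r)$. Since $j$ is odd,
$$\varpi(k)=\Big\{\frac{\sin(j\arcsin(k/T))}{jk/T}\Big\}^{2r}$$
is a polynomial of degree $2r(j-1)<T$. It satisfies $\varpi(0)=1$, and $0\le \varpi(k)\le\min\{1,(4r/|k|)^{2r}\}$ for $|k|\le T$.

Take $\pi(k)\propto\binom{2T}{T+k}\varpi(k)$. Then $\pi(k)/\pi(0)\le \varpi(k)$, which gives both bounds. The identity holds because the alternating binomial sum of order $2T$ annihilates polynomials of degree below $2T$. ∎

### Proofs of Theorems 3 and 4

**Proof of Theorem 3:**

The two error probabilities sum to at least one minus the total variation distance between any mixture of null laws and any mixture of alternative laws. It is therefore enough to construct close mixtures.

*Step 1: known score.* Take $m=m_0$. Compare $\theta=0$ with the normalization of $\theta(t)=(\epsilon-t)_+/8$, for which $\lambda=O(\epsilon^{1+\gamma})$. By (10), the distance is at most $C\sqrt{n\epsilon^{2+\gamma}}$. Choose $\epsilon$ as a small multiple of $n^{-1/(2+\gamma)}$ and use (8).

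This proves the last assertion, and the whole theorem when $D\le1+\gamma$. From now on, let $D>1+\gamma$ and $M=(\ell/n)^{1/(1+D)}$, so that $nh^d=\ell/M$.

*Step 2: the prior.* By (4), with probability tending to one, every well contains at most $C_1\ell/M$ observations, where $C_1$ depends only on $d$. Let $K$ be a fixed integer multiple of $\ell$, large enough that
$$(24/25)^K\le n^{-1},\qquad\sum_{i>K}\frac{(2C_1\ell)^i}{i!}\le n^{-2}.\tag{14}$$
Put $i_0=\lceil2D\rceil$ and $T=2K(i_0+1)$. Fix $r$ with $2r-1>2\gamma$, and draw $k_1,\dots,k_N$ independently from the distribution in Lemma 4.

Choose two smooth functions on $\mathbb R$:

- $\psi$ has period one and values in $[0,1]$. It equals one within distance $1/10$ of the integers and zero at distance $1/5$ or more.
- $W$ is even, with $|W|\le1$ and $W(\vartheta+1)=-W(\vartheta)$. It equals one on $[-1/3,1/3]$.

For $0\le U\le1/25$ and every $\vartheta$,
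$$W\big(\sqrt{\vartheta^2+U\psi(\vartheta)}\big)=W(\vartheta),\qquad\vartheta^2+U\psi(\vartheta)\ge U/4.\tag{15}$$
For the identity, suppose $\psi(\vartheta)\neq0$, so that $|\vartheta|$ is within $1/5$ of an integer. If that integer is zero, the square root is at most $\sqrt2/5<1/3$. Otherwise, it exceeds $|\vartheta|$ by at most $1/40$. In both cases it stays on the same flat piece of $W$. For the inequality, treat $|\vartheta|\le1/10$ and $|\vartheta|>1/10$ separately.

Set $t_j=(j/N)^{1/\gamma}$, $a_j=T\sqrt{t_j}$ and $U_j=\min(a_j^2,1)/25$. Define
$$\vartheta_j(\xi)=k_j+a_j+2T\{1-\chi(2\xi)\},\qquad g_j(\xi)=\frac{\vartheta_j(\xi)^2+U_j\psi(\vartheta_j(\xi))}{25T^2}.$$
Since $-T\le\vartheta_j\le4T$, the profiles take values in $[0,1]$. Their $C^2$ norms are bounded, because the derivatives of $\vartheta_j$ are $O(T)$. For $\|\xi\|\ge1$, $\vartheta_j\ge T$ and so $g_j\ge1/25$.

*Step 3: the tail condition.* Suppose $\min g_j\le t$. If $t<1/(2500T^2)$, the inequality in (15) forces $t_j\le2500t$. If $t\ge1/(2500T^2)$, then either $k_j<-a_j/2$, or $\vartheta_j\ge a_j/2$ throughout the well and hence $t_j\le100t$.

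Since $\#\{j:a_j\le a\}\le N(a/T)^{2\gamma}$, the number of wells with $k_j<-a_j/2$ has mean at most
$$C\sum_j\min\{1,a_j^{-(2r-1)}\}\le CNT^{-2\gamma}.$$
This bound tends to infinity. By (4), the number itself is at most $CNT^{-2\gamma}$ with probability tending to one. That is at most $CNt^\gamma$ in the second range of $t$, so (12) follows.

If $k_j=0$, then $g_j\le t_j$ on $\|\xi\|\le1/2$. By (4) and a union bound, with probability tending to one, at least $c_ri/4$ of $k_1,\dots,k_i$ vanish for every $\ell^2\le i\le N$. This gives (13).

By Lemma 3, $m$ satisfies B.3 and B.4 for $L\ge L_0$ with prior probability tending to one.

*Step 4: the two hypotheses.* Let
$$\phi(t)=(1-t/M)_+^K\;W\big(5T\sqrt{t/M}\big),\qquad\theta_\pm=\epsilon(1\pm\phi),\qquad\epsilon=c_2M/T^2 .$$
Since $W$ is flat near zero, $|\phi'|\le CT^2/M$. For small $c_2$ and large $n$, therefore, $|\theta_\pm|+|\theta_\pm'|\le1/4$. Normalize $\theta_\pm$ as in (9), with coefficients $\lambda_\pm=O(\epsilon)$.

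Now $\theta_-(0)=0$ and $\theta_+(0)=2\epsilon\asymp r_n$. On the event of Step 3, the two laws lie in $\mathcal P^\circ\cap H_0$ and $\mathcal P^\circ\cap H_A(cr_n)$ respectively. Conditioning the prior on that event changes the mixtures by $o(1)$, so the unconditioned prior may be used.

Fix $z$ in well $j$. By periodicity, $\psi(\vartheta_j)$ does not depend on $k_j$. Hence $m(z)$ is a polynomial of degree at most two in $k_j$. On the inner ball, (15) gives
$$\phi(m(z))=(1-g_j)^KW(\vartheta_j)=(-1)^{k_j}\times\big(\text{a polynomial in $k_j$ of degree at most }2K\big).\tag{16}$$
On the rest of the well, $|\phi(m)|\le n^{-1}$ by (14). Outside the wells and the central ball, $\phi(m)=0$.

*Step 5: two negligible changes.* First, the coefficients $\lambda_\pm$ depend on $k_1,\dots,k_N$. The wells contribute independent terms of size $O(\epsilon h^d)$, so the prior variances are $O(N\epsilon^2h^{2d})=o(1/n)$.

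The difference of the prior means is a constant times the prior mean of $\epsilon P[(1-m)\phi(m)]$. By (16) and Lemma 4, the inner balls contribute zero to it. The remainder is $O(\epsilon\rho_1^d+\epsilon/n)=o(n^{-1/2})$. By (10), both coefficients may be replaced by one common non-random value at a cost $o(1)$ in total variation.

Second, replace $\phi(m(z))$ by zero outside the inner balls. By (10) this also costs $o(1)$, since
$$n\epsilon^2(\rho_1^d+n^{-2})\le M\ell^3+n^{-1}\to0 .$$

After these changes, condition on the $z_i$, on the event in Step 2. Observations outside the wells have the same law under both signs, whatever the $k_j$. Different wells are independent. It remains to show that the distance within each well is $o(1/N)$, uniformly.

*Step 6: one well.* Let the well contain $\nu\le C_1\ell/M$ observations. When its shift is $k$, let $m_i(k)$ and $\phi_i(k)$ be the values of $m$ and of the modified $\phi(m)$ at observation $i$. Let $\Lambda_k$ be the law of the selection indicators.

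Relative to the probability measure $\mu(du)=(1+\epsilon\sigma(u))\,du$, an observed rank has density $1\pm\phi_i(k)\widetilde\sigma(u)$, where
$$\widetilde\sigma=\frac{\epsilon\sigma}{1+\epsilon\sigma},\qquad\int\widetilde\sigma\,d\mu=0,\qquad|\widetilde\sigma|\le2\epsilon .$$
Give each non-selected observation a fictitious rank with the same density. This can only increase the distance. Writing a subscript $S$ for a product over $i\in S$, half the difference of the two mixture densities is
$$\sum_{|S|\text{ odd}}\widetilde\sigma_S(\mathbf u)\sum_k\pi(k)\,\phi_S(k)\,\Lambda_k(\mathbf s).\tag{17}$$

Consider first the terms with $|S|>i_0$. The functions $\widetilde\sigma_S$ are orthogonal in $L^2(\mu^{\nu})$, and $4\nu\epsilon^2\le M$ for large $n$. Bounding the $L^1$ norm in $\mathbf u$ by the $L^2$ norm for each $k$, these terms contribute at most
$$\Big(\sum_{i>i_0}(4\nu\epsilon^2)^i\Big)^{1/2}\le CM^{(i_0+1)/2}=o(1/N).$$

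For the terms with $|S|\le i_0$, expand
$$\Lambda_k=\bigotimes_i\{\delta_1+m_i(k)(\delta_0-\delta_1)\}=\sum_{S'}m_{S'}(k)\,\Lambda^{S'} .$$
Here $\delta_0,\delta_1$ are point masses, and the signed measure $\Lambda^{S'}$ does not depend on $k$ and has $L^1$ norm $2^{|S'|}$.

If $|S|$ is odd and $|S'|\le K$, then (16) shows that $\phi_Sm_{S'}$ is $(-1)^k$ times a polynomial of degree at most $2Ki_0+2K=T$. By Lemma 4, it averages to zero under $\pi$. The remaining terms have $L^1$ norm at most
$$\sum_S(2\epsilon)^{|S|}\sum_{i>K}\frac{(2\nu M)^i}{i!}\le e^{2\nu\epsilon}\,n^{-2}=O(n^{-2}),$$
by (14) and $\nu\epsilon\to0$.

Since $N\le n$, (17) has $L^1$ norm $o(1/N)$. Summing over the wells shows that the distance between the two mixtures tends to zero. ∎

**Proof of Theorem 4:**

If $D\le1+\gamma$, the claim holds for all estimators by Theorem 3 with $\mathcal T=\{\tau\}$. Suppose $D>1+\gamma$, and use (11) with $M=n^{-1/(1+D)}=\bar r_n$.

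Independently across wells, take $g_j\equiv(j/N)^{1/\gamma}$ or $g_j\equiv1$, each with probability $1/2$. Condition (12) always holds, and (13) holds with probability tending to one as in Step 3 above. Take $\theta(t)=t/4$, without normalization. Then $G(\tau)=\tau$. Given $m$ and the selection data, $\widetilde G(\tau)$ has bias
$$\tfrac14\tau(1-\tau)\sum_iw_im(z_i)$$
and variance at least $c\sum_iw_i^2$.

With probability tending to one, someone is selected, each well contains at most $C/M$ observations, and the central ball contains at most $C\ell^2/M$. Work on this event.

Whatever the selection indicators in a well, the likelihood ratio of $g_j\equiv1$ to the other profile is at least $(1-M)^{C/M}\ge c$. Hence every observation outside the central ball has $m(z_i)\ge M$ with posterior probability at least some $c_0>0$, given the selection data. There are two cases.

- The central ball carries less than half the weight. Then $\sum_iw_i1\{m(z_i)\ge M\}\in[0,1]$ has posterior mean at least $c_0/2$. It is therefore at least $c_0/4$ with posterior probability at least $c_0/4$, and in that event the bias is at least $cM$.
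- The central ball carries at least half the weight. Then $\sum_iw_i^2\ge cM/\ell^2\ge M^2$ for large $n$.

Thus, with probability bounded away from zero, the conditional mean squared error is at least $cM^2$.

Conditionally, the error is a constant plus a weighted sum of independent centered indicators whose variances are bounded below. Its fourth moment is therefore at most a constant times the square of its second moment. The Paley–Zygmund inequality gives $|\widetilde G(\tau)-\tau|\ge cM$ with probability at least $c$ under the mixture. The prior mass outside $\mathcal P$ is $o(1)$, so the same holds, with a smaller $c$, for some $P\in\mathcal P$. ∎
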